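\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mf}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Regression with Dynamic Spatiotemporal ARCH Errors: The Optimal Rate for the Mean under Symmetric Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic spatiotemporal ARCH model has no mean equation. In this paper, we use it as the error process of a linear regression with finitely many coefficients and $N$ observations. We assume symmetric innovations with a smooth density, bounded error variances, bounded volatility effects, stable spillovers and rank conditions on the regressors. Let $a_{ii}$ be the diagonal entries of the multiplier matrix of the log-volatility equation. If instantaneous feedback keeps these entries uniformly above one, the optimal rate $r_N$ for the regression coefficients solves $\sum_i r_N^{1/a_{ii}}=1$. This rate is faster than $1/N$, even for normal innovations. If there is a temporal effect but no instantaneous one, the optimal rate is $1/N$. A single sign-based estimator attains both rates without any knowledge of the volatility equation, and it comes with confidence sets that are valid in finite samples. Spatial and time lags may enter the mean if the multipliers are non-negative and the innovations have light tails. We then turn to the volatility parameters. In a large panel with a nonzero first-order contiguity spillover, least squares residuals invalidate the root-$N$ theory of the existing GMM procedure. The residuals of the new estimator leave that theory intact.
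\end{abstract}

\section{Introduction}\label{s1}

The ARCH model was introduced as a model for regression errors. \citet{Engle:1982} showed that its mean and variance equations can be estimated separately, and under standard conditions both sets of parameters are estimated at the root-$N$ rate \citep{FZ:2004}. It is therefore routine to fit a mean equation first and to pass the residuals to a volatility model. Spatial ARCH processes were also proposed as error processes \citep{Otto:2018}. The dynamic spatiotemporal ARCH model of \citet{ODT:2022} lets the log-volatility of a region depend on its own past log-squared outcome and on the current and past log-squared outcomes of its neighbors. Those authors derive a generalized method of moments (GMM) estimator for the case in which the process is observed directly. In this paper, we ask what happens when a mean has to be estimated as well.

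Two regions are enough to see that the usual answer does not carry over. Let $y_i=h_i^{1/2}\e_i$, with $\log h_1=\rho\log y_2^2$, $\log h_2=\rho\log y_1^2$ and $0<\rho<1$. Solving this system gives
\[
|y_1|=|\e_1|^{a}\,|\e_2|^{\rho a},\qquad a=\frac{1}{1-\rho^2}>1 .
\]
A small innovation in the first region lowers the volatility of the second, which lowers the volatility of the first in turn. As a result, the density of $y_1$ behaves like $|y|^{1/a-1}$ near zero, although the innovations may be normal. This pole locates the regression plane very precisely. It also makes the log-squared residuals very sensitive to an error in that plane.

We turn this observation into four results, under the assumptions stated in Section~\ref{est}. First, we construct an estimator of the regression coefficients that converges at the rate $r_N$ defined by $\sum_i r_N^{1/a_{ii}}=1$, where $a_{ii}$ is the elasticity of the $i$th absolute error with respect to its own absolute innovation. When all $a_{ii}$ equal $a>1$, the rate is $N^{-a}$. When the dynamics contain a temporal effect but no instantaneous one, it is $1/N$. The estimator uses neither the weights nor the parameters of the volatility equation. Second, we show that no estimator converges faster, even if the whole volatility model is known. Third, we show for the first-order model that least squares residuals shift the normalized quadratic moment function of \citet{ODT:2022} by a term that dominates $N^{-1/2}$. On a homogeneous network this term has order $N^{-1/(2a)}\log N$. Fourth, we show that the residuals of the new estimator can be used in their GMM procedure as if they were the true errors.

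In the literature, the logarithmic volatility equation goes back to \citet{Geweke:1986}; see \citet{FWZ:2013} for its time series theory and \citet{Sato:2017} for its spatial version. \citet{Review:2023} survey spatial volatility models. Recent extensions add common factors \citep{Dogan:2024} or an estimated network \citep{Nyabuto:2026}, and they also work with the log-squares of an observed outcome. For the mean equation, the theory of spatial dynamic panels gives root-$N$ rates \citep{Lee:2014}. We know of no earlier result on the optimal rate for the mean under logarithmic ARCH errors.

The closest work concerns non-regular estimation from independent observations. It is classical that a density singularity speeds up the estimation of a location parameter \citep[Chapter VI]{IH:1981}, and regression versions appear in \citet{Smith:1994} and \citet{BBS:2017}. \citet{CV:2025} and \citet{CS:2026} study adaptation to an unknown error law. In our setting the innovation density is smooth, and the singularity is produced by the dependence among the errors. Its order varies over the network, and in the purely temporal case it is absent from the marginal density. Our statistic builds on the symmetry test of \citet{Butler:1969}, on multiscale sign tests \citep{DJ:2004}, and on the inversion of exact tests \citep{AR:1949,CD:2009}. The comparison of counts on the two sides of a candidate center is also used by \citet{CV:2025}.

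Section~\ref{spec} describes the model. Section~\ref{est} defines the estimator and states the assumptions and results. Section~\ref{ex} gives examples, and Section~\ref{conc} concludes. The proofs are in the Appendix.

\section{Model Specification}\label{spec}

For regions $i=1,\dots,n$ and periods $t=0,\dots,T$, the errors follow the process of \citet{ODT:2022}:
\begin{align}
y_{it}&=h_{it}^{1/2}\e_{it},\label{2.1}\\
\log h_{it}&=\sum_{l=1}^p\sum_{j=1}^n\rho_{l0}m_{l,ij}\log y^2_{jt}+\gamma_0\log y^2_{i,t-1}+\sum_{l=1}^p\sum_{j=1}^n\delta_{l0}m_{l,ij}\log y^2_{j,t-1}+\xi_{it}.\label{2.2}
\end{align}
Here $\xi_{it}=\mf w_{it}'\bs\beta_0+\mu_{i0}+\alpha_{t0}$ collects the volatility regressors and the regional and time effects. The weights matrices $\mf M_l=(m_{l,ij})$ are non-stochastic and have zero diagonals. Their row and column sums are bounded; throughout, such sums are taken in absolute value and bounds are uniform in the sample size. The process starts at $t=0$, where the time-lagged terms are omitted.

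We stack the $N=n(T+1)$ observations and from now on index them by $i=1,\dots,N$. We write $i^+$ for the observation on the same region in the next period. Let $y^*_i=\log y_i^2$, $e_i=\exp(\xi_i/2)\e_i$ and $v_i=\log e_i^2$, and let $\mf Y^*$ and $\mf v$ be the vectors with entries $y_i^*$ and $v_i$. Then \eqref{2.1}--\eqref{2.2} become
\begin{equation}\label{2.3}
\mf S\mf Y^*=\mf v,\qquad \mf S=\mf I_N-\mf B,
\end{equation}
where $\mf B$ contains the coefficients of the log-squared errors in \eqref{2.2}. We call $\mf A=(a_{ij})=\mf S^{-1}$ the multiplier matrix. It gives the reduced form
\begin{equation}\label{2.4}
y_i=\sgn(e_i)\,|e_i|^{a_{ii}}\sigma_i,\qquad \sigma_i=\prod_{j\ne i}|e_j|^{a_{ij}} .
\end{equation}
Since $\mf S$ is block triangular, the $a_{ii}$ are the diagonal entries of $(\mf I_n-\sum_l\rho_{l0}\mf M_l)^{-1}$, repeated in every period.

The errors $\mf y=(y_1,\dots,y_N)'$ are not observed. The observed outcome $\mf z$ satisfies
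\begin{equation}\label{2.5}
\mf z=\sum_{l=1}^k\lambda_{l0}\mf V_l\mf z+\mf D\bs\varphi_0+\mf y=\mf X\mf b_0+\mf y,
\end{equation}
where $\mf X=(\mf V_1\mf z,\dots,\mf V_k\mf z,\mf D)$, and $\mf b_0=(\bs\lambda_0',\bs\varphi_0')'$ has a fixed dimension. The matrix $\mf D$ holds non-stochastic regressors. The known matrices $\mf V_l$ may represent spatial, time or spatiotemporal lags, and $k=0$ gives an ordinary regression. With $\mf R(\bs\lambda)=\mf I_N-\sum_l\lambda_l\mf V_l$, the expected regressors implied by a parameter value $\mf b$ are
\[
\bar{\mf X}(\mf b)=\left(\mf V_1\mf R^{-1}(\bs\lambda)\mf D\bs\varphi,\dots,\mf V_k\mf R^{-1}(\bs\lambda)\mf D\bs\varphi,\ \mf D\right).
\]
We denote the rows of $\mf X$ and $\bar{\mf X}(\mf b)$ by $\mf x_i'$ and $\xb_i'(\mf b)$, and set $\xb_i=\xb_i(\mf b_0)$.

Our leading case is the \emph{first-order contiguity model}. It has $p=1$ and fixed parameters with $|\rho_0|+|\gamma_0|+|\delta_0|<1$. Its weights matrix $\mf M$ is the row-normalized adjacency matrix of an undirected graph whose degrees lie between $1$ and a constant $\bar d$.

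\section{The Estimation Approach}\label{est}

Let $y_i(\mf b)=z_i-\mf x_i'\mf b$ be the residuals, and put $y_{i^+}(\mf b)=0$ in the last period. If the innovations are symmetric, \eqref{2.4} shows that the signs of the errors are independent fair coin tosses, and that they are independent of all the absolute errors. At $\mf b_0$, the signs are therefore balanced on any set of observations selected by the absolute residuals. At a nearby wrong value, the small residuals reveal on which side the singularity lies. We look for such an imbalance at all scales with
\begin{equation}\label{3.1}
\T_1(\mf b)=\sup_{\tau,\tau'\ge0}\frac{\left\Vert\sum_{i}\sgn(y_i(\mf b))\,\xb_i(\mf b)\,1\{|y_i(\mf b)|\le\tau,\ |y_{i^+}(\mf b)|\le\tau'\}\right\Vert}{\left(\#\{i:|y_i(\mf b)|\le\tau\}\right)^{2/3}},
\end{equation}
where $\Vert\cdot\Vert$ is the Euclidean norm and $0/0=0$. To exclude distant values, we take ordinary instruments $\mf q_i$, with $\mf q_i=\mf x_i$ when $k=0$, and define
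\[
\T_2(\mf b)=\frac{\left\Vert\sum_i\mf q_i\,y_i(\mf b)\right\Vert}{\left(\sum_iy_i^2(\mf b)\right)^{1/2}},\qquad \T(\mf b)=\max\{\T_1(\mf b),\T_2(\mf b)\}.
\]
Our estimator $\hat{\mf b}_N$ is any point of the parameter space $\mathcal B$ with $\T(\hat{\mf b}_N)\le\inf_{\mathcal B}\T+1$.

For inference, multiply the residuals $y_i(\mf b)$ by independent fair signs and recompute $\T(\mf b)$. Let $c_\alpha(\mf b)$ be the $(1-\alpha)$-quantile of the resulting distribution. Our confidence set is
\[
\mathcal C_N=\{\mf b\in\mathcal B:\ \T(\mf b)\le c_\alpha(\mf b)\}.
\]
To describe the precision of these procedures, define
\begin{equation}\label{3.2}
\nu(\tau)=\sum_{i=1}^N\tau^{1/a_{ii}},\qquad\text{and let $r_N$ solve}\quad \nu(r_N)=1 .
\end{equation}
For small $\tau$, the expected number of errors in $[-\tau,\tau]$ has order $\nu(\tau)$. Thus $r_N$ is the scale at which about one error is left. Limits are taken as $N\to\infty$, and either $n$ or $T$ may stay fixed unless we say otherwise. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

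\begin{assumption}\label{a1}
(i) The $\e_{it}$ are i.i.d.\ with a symmetric positive density $f$. The derivative $f'$ is bounded and continuous, and $f(x)+x^2f'(x)^2/f(x)\le C/(1+x^2)$. (ii) The terms $\mf w_{it}$, $\mu_{i0}$ and $\alpha_{t0}$ are non-stochastic and bounded. (iii) $\E(y_i^2)\le C$.
\end{assumption}

\begin{assumption}\label{a2}
(i) The row sums of $\mf B$ are at most a constant $\bar\rho\in(0,1)$, and the column sums of $\mf B$ and $\mf A$ are bounded. (ii) One of the following cases holds.

Case I: $a_{ii}\ge1+c_0$ for all $i$ and a constant $c_0>0$.

Case II: $a_{ii}=1$ for all $i$, and $a_{i^+i}=\gamma_0$ outside the last period, for a fixed $\gamma_0\ne0$.
\end{assumption}

\begin{assumption}\label{a3}
(i) The set $\mathcal B$ is compact and contains $\mf b_0$. The entries of $\mf D$ are bounded. The matrices $\mf V_l$ and $\mf R^{-1}(\bs\lambda)$ have bounded row and column sums, uniformly over $\mathcal B$. (ii) If $k\ge1$, then all $a_{ij}$ are non-negative and $|x|^Kf(x)$ is bounded for every $K>0$.
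\end{assumption}

\begin{assumption}\label{a4}
(i) The $\mf q_i$ are non-stochastic and bounded, and $\Vert\sum_i\mf q_i\xb_i'\mf d\Vert\ge cN\Vert\mf d\Vert$ for all $\mf d$. (ii) For $r_N\le\tau\le N^{-1/4}$, the smallest eigenvalue of $\sum_i\tau^{1/a_{ii}}\xb_i\xb_i'$ is at least $c\,\nu(\tau)$. In Case II, the last period is left out of this sum.
\end{assumption}

Normal and Student densities satisfy Assumption~\ref{a1}(i). For row-normalized weights, the row sum bound in Assumption~\ref{a2} follows from the sufficient stability condition given by \citet{ODT:2022}. Section~\ref{ex} shows that the first-order contiguity model is in Case I when $\rho_0\ne0$, and in Case II when $\rho_0=0$ and $\gamma_0\neq0$. We have $r_N\le N^{-1-c_0}$ in Case I and $r_N=1/N$ in Case II.

Assumption~\ref{a3}(ii) is needed only when lags enter the mean. Assumption~\ref{a4}(i) is the usual relevance condition. Assumption~\ref{a4}(ii) excludes collinearity among the observations that are most likely to have tiny errors. It is the usual rank condition when the $a_{ii}$ are equal. In Case I it holds automatically when the only regressor is a constant, and also when the time average of $\xb_{it}\xb_{it}'$ is uniformly positive definite in every region.

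\begin{thm}\label{t1}
Under Assumptions~\ref{a1}--\ref{a4}, the following statements hold for every $\alpha\in(0,1)$.
\begin{enumerate}
\item $\PP(\mf b_0\in\mathcal C_N)\ge1-\alpha$ for every $N$.
\item $\Vert\hat{\mf b}_N-\mf b_0\Vert=O_p(r_N)$ and $\sup_{\mf b\in\mathcal C_N}\Vert\mf b-\mf b_0\Vert=O_p(r_N)$.
\end{enumerate}
Without Assumptions~\ref{a2}(ii), \ref{a3}(ii) and \ref{a4}(ii), the first statement still holds, and the second holds with $N^{-1/2}$ in place of $r_N$.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt1}.
\end{proof}

The next result shows that this rate cannot be improved. It applies to each given network, innovation density and set of volatility parameters, so an estimator may use all of them.

\begin{thm}\label{t2}
Let Assumptions~\ref{a1}, \ref{a2} and \ref{a3}(i) hold. Let $\mf b_0,\mf b_1\in\mathcal B$ have the same $\bs\lambda$, and let $\Vert\mf b_1-\mf b_0\Vert=\tau\le1$. Then the total variation distance between the two laws of $\mf z$ is at most $C\nu(\tau)^{1/2}$. In particular, for every $\epsilon>0$ there is a $c>0$ such that, for $\tau=c\,r_N$, every estimator $\tilde{\mf b}$ satisfies
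\[
\max_{j=0,1}\PP_{\mf b_j}\left(\Vert\tilde{\mf b}-\mf b_j\Vert\ge c\,r_N/2\right)\ge\tfrac12-\epsilon .
\]
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt2}.
\end{proof}

We now turn to the volatility parameters $\bs\theta=(\bs\rho',\gamma,\bs\delta',\bs\beta')'$, which lie in a compact set $\bs\Theta$. Let $\mf g_N(\bs\theta;\mf Y^*)$ be the vector of linear and quadratic moment functions of \citet{ODT:2022}. We take the instruments and quadratic matrices that they propose for their initial estimator. The instruments are the time-lagged log-squared errors, the transformed volatility regressors, and the first two spatial lags of both. In the first-order model, the first quadratic moment function is
\begin{equation}\label{3.3}
g_{1N}(\bs\theta;\mf Y^*)=\mf U'(\bs\theta)\,\mf P\,\mf U(\bs\theta),\qquad
\mf P=\begin{pmatrix}0&\mf 0\\ \mf 0&\mf J_T\end{pmatrix}\otimes\mf J_n\Big(\mf M-\frac{\tr(\mf M\mf J_n)}{n-1}\mf J_n\Big)\mf J_n .
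\end{equation}
Here $\mf J_n=\mf I_n-\mf 1_n\mf 1_n'/n$ and $\mf U(\bs\theta)=\mf S(\bs\theta)\mf Y^*-\mf W\bs\beta$, where $\mf W$ stacks the $\mf w_{it}'$ and $\mf S(\bs\theta)$ is the matrix in \eqref{2.3} evaluated at $\bs\theta$.

A two-step procedure replaces $\mf Y^*$ by the vector $\mf Y^*(\mf b)$ with entries
\[
y^*_i(\mf b)=\max\{\log y_i^2(\mf b),\,-\log^2N\},
\]
evaluated at an estimate of $\mf b_0$. The floor guards against zero residuals. We first consider the least squares estimator $\check{\mf b}_N$, which is the sample mean when the only regressor is a constant.

\begin{thm}\label{t3}
Consider the first-order contiguity model with $\rho_0\ne0$ and $k=0$. Let Assumptions~\ref{a1}, \ref{a3} and \ref{a4} hold, and let $n,T\to\infty$. Put $\Delta_N=N^{-1}\nu(N^{-1/2})\log N$. Then $\sqrt N\Delta_N\to\infty$, and the following statements hold.
\begin{enumerate}
\item The ratio $|g_{1N}(\bs\theta_0;\mf Y^*(\check{\mf b}_N))|/(N\Delta_N)$ and its reciprocal are both $O_p(1)$.
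\item For every estimator $\tilde{\bs\theta}$ with values in $\bs\Theta$,
\[
\Delta_N^{-1}\left(\Vert\tilde{\bs\theta}-\bs\theta_0\Vert+N^{-1}|g_{1N}(\tilde{\bs\theta};\mf Y^*(\check{\mf b}_N))|\right)
\]
is bounded away from zero in probability.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt3}.
\end{proof}

In standard GMM theory, both terms in parentheses are $O_p(N^{-1/2})$. Theorem~\ref{t3} rules this out. In particular, an estimator that solves the quadratic moment equation is not root-$N$ consistent. If all $a_{ii}$ equal $a$, its error has order at least $\Delta_N=N^{-1/(2a)}\log N$. Our last result shows that $\hat{\mf b}_N$ removes the problem.

\begin{thm}\label{t4}
Under Assumptions~\ref{a1}--\ref{a4}, the following statements hold.
\begin{enumerate}
\item $\sum_{i=1}^N|y_i^*(\hat{\mf b}_N)-y_i^*|=O_p(\log^3N)$.
\item The difference $\mf g_N(\bs\theta;\mf Y^*(\hat{\mf b}_N))-\mf g_N(\bs\theta;\mf Y^*)$ and its derivative in $\bs\theta$ are $O_p(\log^6N)$, uniformly over $\bs\Theta$.
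\item Suppose also that the GMM problem based on the true errors is regular, in the following sense. The point $\bs\theta_0$ is interior to $\bs\Theta$, and $\mf g_N(\bs\theta_0;\mf Y^*)=O_p(\sqrt N)$. The function $N^{-1}\mf g_N(\bs\theta;\mf Y^*)$ and its Jacobian converge uniformly in probability to continuous limits. The first limit vanishes only at $\bs\theta_0$, where the second has full column rank. Then the GMM estimators based on $\mf Y^*(\hat{\mf b}_N)$ and on $\mf Y^*$ differ by $o_p(N^{-1/2})$, provided that their weighting matrices have the same positive definite probability limit.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{pt4}.
\end{proof}

\section{Examples}\label{ex}

We first verify Assumption~\ref{a2} for the first-order contiguity model, with $\bar\rho=|\rho_0|+|\gamma_0|+|\delta_0|$. The matrix $\mf M$ is the transition matrix of a reversible random walk, so all its powers have column sums at most $\bar d$. Hence the column sums of $\mf B^j$ are at most $\bar d\bar\rho^{\,j}$, and those of $\mf A=\sum_j\mf B^j$ are bounded. A diagonal similarity makes $\mf M$ symmetric. For each region there is therefore a probability measure $\mu$ on $[-1,1]$, with mean $m_{ii}=0$ and second moment $(\mf M^2)_{ii}\ge1/\bar d$, such that
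\[
a_{ii}=\int\frac{d\mu(x)}{1-\rho_0x}=1+\int\frac{\rho_0^2x^2}{1-\rho_0x}\,d\mu(x)\ge1+\frac{\rho_0^2}{2\bar d}.
\]
Thus Case I holds for $\rho_0\ne0$ of either sign. If $\rho_0=0$, then $a_{ii}=1$ and $a_{i^+i}=\gamma_0$.

With $\mf S_n=\mf I_n-\rho_0\mf M$, the nonzero blocks of $\mf A$ are $[\gamma_0\mf I_n+(\delta_0+\rho_0\gamma_0)\mf S_n^{-1}\mf M]^j\mf S_n^{-1}$ for $j\ge0$. The multipliers are therefore non-negative if $\rho_0,\gamma_0\ge0$ and $\delta_0\ge-\rho_0\gamma_0$. With normal innovations, Assumptions~\ref{a1}(iii) and \ref{a3}(ii) then hold as well. The estimates $(0.4032,\,0.1913,\,-0.0737)$ that \citet{ODT:2022} report for Berlin house prices satisfy these inequalities and the stability condition.

If the regions form disjoint pairs, then $r_N=N^{-1/(1-\rho_0^2)}$. If they form a ring, then $r_N=N^{-a}$ with $a=(1-\rho_0^2)^{-1/2}+O(|\rho_0|^n)$. This exponent is about $1.25$ for $\rho_0=0.6$ and about $2.29$ for $\rho_0=0.9$. In both examples, the exponent grows without bound as $\rho_0$ approaches one.

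Theorems~\ref{t1} and \ref{t2} and the first part of Theorem~\ref{t4} use the volatility equation only through \eqref{2.3} and the boundedness of $\xi_i$. They therefore apply to the time series log-GARCH model
\[
\log h_t=\omega_0+\gamma_0\log y_{t-1}^2+\beta\log h_{t-1}
\]
with a fixed $h_0$, normal innovations, $\gamma_0>0$, $\beta\ge0$ and $\gamma_0+\beta<1$. Here $\mf B$ is a lower triangular Toeplitz matrix with entries $\gamma_0\beta^{j-1}$ on its $j$th subdiagonal, and Case II holds. The optimal rate for the mean of such a series is $1/N$.

\section{Conclusion}\label{conc}

In this paper, we added a mean equation to the dynamic spatiotemporal ARCH model. Under our assumptions, the multiplier matrix of the volatility equation determines how well the mean can be estimated, and the optimal rate is $1/N$ or faster. The singularity that makes this rate possible also makes least squares residuals unsuitable for inference on an instantaneous spillover. A sign-based estimator attains the optimal rate and restores the existing GMM theory for the volatility parameters.

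Apart from the coverage of the confidence set and the lower bound, our results are asymptotic. We have not studied the computation of the estimator or its behavior in finite samples. The fast rates depend on the logarithmic form of \eqref{2.2} near zero and on outcomes that are recorded without rounding. Asymmetric innovations and a growing number of fixed effects in the mean equation are left for future work.

\newpage
\appendix
\noindent{\textbf{\Large Appendix}}

\section{Some Useful Lemmas}\label{app}

Put $s_i=1/a_{ii}$, $s_*=1-\bar\rho$ and $\ell=\log N$. The row sums of $\mf A$ are at most $1/s_*$, so $s_*\le s_i\le1$. Hence
\begin{equation}\label{A.1}
K^{s_*}\nu(\tau)\le\nu(K\tau)\le K\nu(\tau)\qquad\text{for }K\ge1 .
\end{equation}
The densities $f_j$ of the $e_j$ satisfy Assumption~\ref{a1}(i) uniformly in $j$, and $f_j(0)\ge c$. In particular, $\PP(|v_j|>x)\le Ce^{-x/2}$. For each fixed $t<1$, Jensen's inequality and independence give
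\begin{equation}\label{A.2}
\E\prod_j|e_j|^{t_j}\le\exp\Big(C\sum_j|t_j|\Big)\qquad\text{if }\max_j|t_j|\le t .
\end{equation}
When $k\ge1$, the same bound holds for non-negative $t_j$ and any fixed $t$.

By Assumption~\ref{a3}, the functions $\xb_i(\cdot)$ are uniformly bounded and Lipschitz. Moreover, $\mf x_i=\xb_i+\sum_l\mf c_{il}y_l$ with non-stochastic vectors $\mf c_{il}$ whose norms have bounded row and column sums. Quantities indexed by $i^+$ are set to zero in the last period. Define
\[
X_i=1+\Vert\mf x_i\Vert+\Vert\mf x_{i^+}\Vert,\qquad
\pi_{il}=1\{i=l\}+\Vert\mf c_{il}\Vert+\Vert\mf c_{i^+l}\Vert,\qquad
Z_l=1+y_l^4\,1\{k\ge1\}.
\]
All moments of $Z_l$ are bounded, and $X_i^4\le C\sum_l\pi_{il}Z_l$.

Let $\omega_1(u)=\min(1,|u|^{-1})$ and $\omega_2(u)=\min(1,u^{-2})$. In Lemmas~\ref{l1} and \ref{l2}, the function $\omega$ is $\omega_2$; in Case I it may also be $\omega_1$. We take $0<\tau\le1$ and write $u_i=y_i/\tau$.

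\begin{lemma}\label{l1}
There are a set $\R$ of indices and numbers $\nu_i(\tau)$, both determined by $\mf A$, with the following properties.
\begin{enumerate}
\item We have $\nu_i(\tau)=\tau^{s_i}$ for $i\in\R$, and $\sum_{i\notin\R}(\nu_i(\tau)+\tau^{s_i})\le C\tau^c\nu(\tau)$. In Case II, $\R$ contains every index.
\item For all $i$ and $l$, $\E[\omega(u_i)Z_l^2]\le C\nu_i(\tau)$. For $i\in\R$ and $j\ne i$, $\E[\omega(u_i)Z_l^2v_j^2]\le C\tau^{s_i}$.
\item For $i\in\R$, the density of $u_i$ is at most $C\tau^{s_i}|u|^{s_i-1}$. There are constants $c_i\in[c,C]$ such that, uniformly over functions with $|F|\le\omega$,
\[
\E F(u_i)=\tau^{s_i}\Big(c_i\int F(u)|u|^{s_i-1}du+O(\tau^c)\Big).
\]
\end{enumerate}
The bound $\E\,\omega(u_i)\le C\nu_i(\tau)$ remains valid if any one of the $e_j$ is replaced by a standard Cauchy variable.
\end{lemma}
\begin{proof}
From $\mf A=\mf I_N+\mf B\mf A$ we get $|a_{ij}|\le\bar\rho\max_l|a_{lj}|$ for $i\ne j$. The maximum is therefore attained at $l=j$, and $|a_{ij}|\le\bar\rho\,a_{jj}$. Put $\kappa=\bar\rho^{1/2}$, and let $\R$ be the set of $i$ with $|a_{ij}|\le\kappa a_{ii}$ for all $j\ne i$. In Case II this holds for every $i$. Fix $\epsilon\in(0,1/2)$ with $(1+\epsilon)^2\kappa<1$ and, in Case I, $(1+\epsilon)^2\le1+c_0$.

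Let $i\notin\R$, and let $j\ne i$ maximize $|a_{ij}|$. Then $\max_l|a_{il}|\le|a_{ij}|/\kappa\le\kappa a_{jj}$. Put $s=(1+\epsilon)s_j<1$ and $\nu_i(\tau)=\tau^s$, so that $\tau^{s_i}\le\nu_i(\tau)\le\tau^{\epsilon s_*}\tau^{s_j}$. Since $|a_{ij}|>\kappa$ and the column sums of $\mf A$ are bounded, each $j$ is selected by a bounded number of indices $i$. This proves part 1. Next, $\omega(u_i)\le\tau^s|y_i|^{-s}$, and $\E|y_i|^{-(1+\epsilon)s}\le C$ by \eqref{A.2}. H\"older's inequality gives part 2 for $i\notin\R$.

Now let $i\in\R$. By \eqref{2.4}, the density of $u_i$ given $(e_j)_{j\ne i}$ is
\begin{equation}\label{A.3}
s_i(\tau/\sigma_i)^{s_i}|u|^{s_i-1}f_i\big((\tau|u|/\sigma_i)^{s_i}\big).
\end{equation}
By \eqref{A.2}, $\E\sigma_i^{-(1+\epsilon)s_i}\le C$. By Jensen's inequality, $\E\sigma_i^{-s_i}\ge c$. We also have $|f_i(x)-f_i(0)|\le C|x|^\epsilon$ and $\int\omega(u)|u|^{(1+\epsilon)s_i-1}du\le C$. Part 3 follows with $c_i=s_if_i(0)\E\sigma_i^{-s_i}$.

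If $k\ge1$, the multipliers are non-negative. Hence $Z_l\le(1+|e_i|)^{4/s_*}\tilde Z_l$, where $\tilde Z_l$ does not involve $e_i$ and has bounded moments. The function $(1+|x|)^{8/s_*}f_i(x)$ is then bounded. If $k=0$, take $\tilde Z_l=1$. In both cases, \eqref{A.3} gives
\[
\E[\omega(u_i)Z_l^2\mid(e_j)_{j\ne i}]\le C\tau^{s_i}\sigma_i^{-s_i}\tilde Z_l^2,
\]
and H\"older's inequality gives part 2. Finally, the argument for $\E\,\omega(u_i)$ uses only symmetry and the bound $f_j(x)\le C/(1+x^2)$. The Cauchy density has both properties.
\end{proof}

\begin{lemma}\label{l2}
Let the $F_i$ be locally Lipschitz functions with $|F_i(u)|+|uF_i'(u)|\le\omega(u)$. Let $(\varpi_{il})$ be a non-negative matrix with bounded row and column sums. Let $G(y_l)$ be one of $1$, $Z_l$ and $(1+|y_l|/\tau')^{-1}$, where $\tau'>0$ is arbitrary. Then
\[
\var\Big(\sum_{i\in\R}\sum_l\varpi_{il}F_i(u_i)G(y_l)\Big)\le C\nu(\tau).
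\]
\end{lemma}
\begin{proof}
By the Efron--Stein inequality \citep{Steele:1986}, the variance is at most $\sum_j\E\Lambda_j^2$, where $\Lambda_j$ is the change in the sum when $e_j$ is replaced by an independent copy. We mark the new values by a tilde. Each $\log|y_l|$ changes by $a_{lj}(\tilde v_j-v_j)/2$, and only the sign of $y_j$ can change. Put
\[
\Gamma_{il}=\omega(u_i)G(y_l),\qquad k_{ilj}=|a_{ij}|+|a_{lj}|,\qquad L_{ij}=\begin{cases}|\tilde v_j-v_j|,&j\ne i,\\ 1,&j=i.\end{cases}
\]
The term $F_i(u_i)G(y_l)$ changes by at most $Ck_{ilj}L_{ij}(\Gamma_{il}+\tilde\Gamma_{il})$. This is immediate if $k_{ilj}L_{ij}\ge1$, which includes the case $j=i$. Otherwise it follows from the bound on $uF_i'$, because $\log\omega$ and $\log G$ are Lipschitz in the logarithm of the absolute value of their arguments.

Since $\sum_{i,l}\varpi_{il}k_{ilj}\le C$, the Cauchy--Schwarz inequality and Lemma~\ref{l1}(2) give
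\[
\E\Lambda_j^2\le C\sum_{i\in\R}\sum_l\varpi_{il}k_{ilj}\E[L_{ij}^2\Gamma_{il}^2]\le C\sum_{i\in\R}\sum_l\varpi_{il}k_{ilj}\tau^{s_i}.
\]
Summing over $j$ and using $\sum_jk_{ilj}\le C$ completes the proof.
\end{proof}

We will often use the sum $W(\tau)=\sum_{i,l}\pi_{il}\,\omega_2(y_i/\tau)Z_l$. By Lemma~\ref{l1},
\begin{equation}\label{A.4}
\sum_iX_i^4\,\omega_2(y_i/\tau)\le CW(\tau),\qquad \E W(\tau)\le C\nu(\tau).
\end{equation}

\begin{lemma}\label{l3}
With probability tending to one, $\max_i|y_i^*|\le C\ell$, and for all $i$, all $\tau\le1$ and all $\mf b$ with $\Vert\mf b-\mf b_0\Vert\le\tau$,
\[
|y_i^*(\mf b)|\le\ell^2,\qquad |y_i^*(\mf b)-y_i^*|\le C\ell^2X_i\,\omega_1(y_i/\tau).
\]
\end{lemma}
\begin{proof}
The tail bound for $v_j$ gives $\max_i|y_i^*|\le C\ell$ with probability tending to one. On this event $X_i\le N^C$, so $|y_i^*(\mf b)|\le\ell^2$ for large $N$. If $|y_i|\le2\tau X_i$, then $X_i\omega_1(y_i/\tau)\ge1/2$, and the last bound follows. If $|y_i|>2\tau X_i$, then
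\[
|\log y_i^2(\mf b)-y_i^*|\le4\tau X_i/|y_i|=4X_i\,\omega_1(y_i/\tau).
\]
The floor can only reduce this difference, because $y_i^*$ lies above it.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{pt1}

\emph{Step 1: random signs.} Fix $\mf b$ and a vector of absolute residuals, and draw the signs independently. The sets $\{i:|y_i(\mf b)|\le\tau\}$ are nested, so at most one of them has a given size $m$. For that set, the sum in \eqref{3.1} is a martingale in $\tau'$ with at most $m$ bounded terms. By the inequalities of Doob and Khintchine, its maximum has eighth moment at most $Cm^4$. Hence $\E\T_1^8(\mf b)\le C\sum_mm^{4-16/3}\le C$. Clearly $\E\T_2^2(\mf b)\le C$ as well. It follows that $c_\alpha(\mf b)$ is bounded by a constant that depends on neither $\mf b$ nor the data.

At $\mf b_0$, this randomization law is the conditional law of $\T(\mf b_0)$ given $|y_1|,\dots,|y_N|$. This proves part 1 and shows that $\T(\hat{\mf b}_N)=O_p(1)$. It remains to prove, for every fixed $t$, that
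\begin{equation}\label{B.1}
\sup\{\Vert\mf b-\mf b_0\Vert:\ \mf b\in\mathcal B,\ \T(\mf b)\le t\}=O_p(r_N).
\end{equation}

\emph{Step 2: distant values.} The $y_i$ are centered and uncorrelated, with bounded variances. Hence $\sum_i\mf q_iy_i$ and $\sum_i\mf q_i(\mf x_i-\xb_i)'$ are $O_p(\sqrt N)$, and $\sup_{\mathcal B}\sum_iy_i^2(\mf b)=O_p(N)$. By Assumption~\ref{a4}(i), the inequality $\T_2(\mf b)\le t$ then implies $cN\Vert\mf b-\mf b_0\Vert\le O_p(\sqrt N)$, uniformly in $\mf b$. This proves the last sentence of the theorem. It also allows us to restrict \eqref{B.1} to $\Vert\mf b-\mf b_0\Vert\le N^{-1/3}$.

\emph{Step 3: the slope at a given scale.} Let $r_N\le\tau\le N^{-1/4}$. Put $\tau'=\infty$ and $\varsigma=1$ in Case I. Put $\tau'=\tau^{\gamma_0}$ and $\varsigma=\sgn(\gamma_0)$ in Case II. Define
\[
\psi(u)=u(1-u^2)_+^3,\qquad G_i(\mf b)=\frac{1}{1+|y_{i^+}(\mf b)|/\tau'},\qquad
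\mf K(\tau)=\varsigma\sum_i\psi'(u_i)G_i\,\xb_i\xb_i',
\]
where $G_i=G_i(\mf b_0)$. In Case I, $G_i=1$ and
\[
\int\psi'(u)|u|^{s_i-1}du=2(1-s_i)\int_0^1\psi(u)u^{s_i-2}du\ge c .
\]
Lemma~\ref{l1}(3) then gives $\E\psi'(u_i)\ge c\tau^{s_i}$ for $i\in\R$ and large $N$.

In Case II, let $i$ lie outside the last period. By \eqref{2.4}, $|y_{i^+}|/\tau'=|u_i|^{\gamma_0}R_i$, where $\log R_i$ is a linear combination of $(v_j)_{j\ne i}$ whose coefficients have a bounded absolute sum. Replacing $f_i$ by $f_i(0)$ in \eqref{A.3} and integrating by parts, we obtain
\[
\E[\psi'(u_i)G_i]=2\gamma_0\,\tau f_i(0)\,\E\Big[\frac{1}{\sigma_i}\int_0^1\frac{\psi(u)}{u}\,\frac{u^{\gamma_0}R_i}{(1+u^{\gamma_0}R_i)^2}\,du\Big]+O(\tau^{1+c}).
\]
The integrand is positive, and $|\log R_i|+|\log\sigma_i|\le C$ with probability at least $1/2$. Hence $\varsigma\E[\psi'(u_i)G_i]\ge c\tau$ for large $N$. In the last period, $G_i=1$ and $\int\psi'=0$, so the expectation is $O(\tau^{1+c})$.

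In both cases, Assumption~\ref{a4}(ii) and Lemma~\ref{l1}(1) yield a constant $c_1>0$ with the following property. For large $N$, the part of $\mf K(\tau)$ summed over $\R$ has expectation at least $3c_1\nu(\tau)\mf I$.

\emph{Step 4: all scales at once.} Choose $C_1$ with $\E W(\tau)\le C_1\nu(\tau)/3$. Let $\eta\in(0,1)$ be a constant, to be fixed in Step 5. Consider the three inequalities
\begin{gather}
W(\tau)\le C_1\nu(\tau),\qquad \mf K(\tau)\ge c_1\nu(\tau)\mf I,\label{B.2}\\
\Big\Vert\sum_i\psi(u_i)G_i\xb_i\Big\Vert+\Big\Vert\sum_i\psi'(u_i)G_i\xb_i(\mf x_i-\xb_i)'\Big\Vert\le\eta^2\nu(\tau).\label{B.3}
\end{gather}
For \eqref{B.2}, apply Lemma~\ref{l2} and Chebyshev's inequality to the sums over $\R$. Apply Lemma~\ref{l1} and Markov's inequality to the remaining indices. The failure probability is at most $C(\nu(\tau)^{-1}+\tau^c)$.

For \eqref{B.3}, note that $\psi$ is odd and $\psi'$ is even. Given the absolute errors, both sums are therefore linear forms in the signs. The first has conditional second moment at most $C\sum_i\omega_2(u_i)\le CW(\tau)$. For the second, the corresponding bound is
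\[
C\sum_ly_l^2\Big(\sum_i|\psi'(u_i)|\,\Vert\mf c_{il}\Vert\Big)^2\le CW(\tau).
\]
So \eqref{B.3} fails with probability at most $C\eta^{-4}\nu(\tau)^{-1}$.

Let $K\ge1$. By \eqref{A.1}, $\nu(\tau)\ge(\tau/r_N)^{s_*}$, so the failure probabilities at dyadic scales are dominated by two geometric series. Hence \eqref{B.2} and \eqref{B.3} hold for all $\tau=2^{-j}\in[Kr_N,N^{-1/4}]$, outside an event of probability at most $C\eta^{-4}K^{-s_*}+o(1)$.

\emph{Step 5: nearby values.} Suppose that these inequalities hold, and let $Kr_N\le\Vert\mf b-\mf b_0\Vert\le N^{-1/3}$. Choose a dyadic $\tau$ such that $\mf d=(\mf b-\mf b_0)/\tau$ has $\eta/2<\Vert\mf d\Vert\le\eta$. For large $N$, this $\tau$ lies in $[Kr_N,N^{-1/4}]$. Put
\[
\bs\Psi=\sum_i\psi(y_i(\mf b)/\tau)\,G_i(\mf b)\,\xb_i(\mf b),
\]
and note that $y_i(\mf b)/\tau=u_i-\mf x_i'\mf d$. We compare the $i$th term with $[\psi(u_i)-\psi'(u_i)\mf x_i'\mf d]G_i\xb_i$. Both vanish unless $|u_i|\le X_i$, and $1\{|u_i|\le X_i\}\le X_i^2\omega_2(u_i)$. In Case II we have $|\gamma_0|\le\bar\rho$, so in both cases $|G_i(\mf b)-G_i|\le X_i\tau^{s_*}$. Also $\Vert\xb_i(\mf b)-\xb_i\Vert\le C\tau$. By Taylor's formula, the two terms differ by at most $C(\eta^2+\tau^{s_*})X_i^4\omega_2(u_i)$. Now \eqref{A.4}, \eqref{B.2} and \eqref{B.3} give
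\[
\Vert\bs\Psi\Vert\ge\left(c_1\eta/2-C\eta^2-C\tau^{s_*}\right)\nu(\tau).
\]
The constant $C$ does not depend on $\eta$. We fix $\eta$ so small that $\Vert\bs\Psi\Vert\ge c_1\eta\,\nu(\tau)/4$ for large $N$.

On the other hand,
\[
\psi\Big(\frac{y_i(\mf b)}{\tau}\Big)G_i(\mf b)=-\sgn(y_i(\mf b))\int_0^1\!\!\int_0^\infty\frac{\psi'(u)}{(1+x)^2}\,1\{|y_i(\mf b)|\le u\tau,\ |y_{i^+}(\mf b)|\le x\tau'\}\,dx\,du .
\]
The number of indices with $|y_i(\mf b)|\le\tau$ is at most $CW(\tau)\le C\nu(\tau)$. Therefore $\Vert\bs\Psi\Vert\le C\,\T_1(\mf b)\,\nu(\tau)^{2/3}$. Combining the two bounds gives
\[
\T_1(\mf b)\ge c\,\nu(\tau)^{1/3}\ge cK^{s_*/3}.
\]
For large $K$, the right side exceeds $t$ and the exceptional probability in Step 4 is as small as we wish. This proves \eqref{B.1}. \qed

\section{Proof of Theorem~\ref{t2}}\label{pt2}

Under the two parameter values, $\mf z$ is the same function of $\mf y$ and of $\mf y+\tau\mf d$, respectively. Here $\mf d=\mf D(\bs\varphi_1-\bs\varphi_0)/\tau$ has bounded entries $d_i$. It suffices to compare the laws of these two vectors. Since $|e_j|=\prod_i|y_i|^{S_{ji}}$, the density of $\mf y$ is
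\[
p(\mf y)=|\det\mf S|\prod_j\frac{|e_j|f_j(e_j)}{|y_j|}.
\]
It is positive and continuously differentiable off the coordinate hyperplanes, and it is even in each coordinate. Moreover,
\[
y_i\,\partial_i\log p=-1+\sum_jS_{ji}(1+J_j),\qquad J_j=e_jf_j'(e_j)/f_j(e_j).
\]

Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put $\chi(\mf y)=\prod_i\chi_0(|y_i|/\tau)$. Then $p\chi$ is continuously differentiable everywhere, and
\begin{equation}\label{C.1}
\int|p(\mf y-\tau\mf d)-p(\mf y)|\,d\mf y\le2\,\E(1-\chi)+\E\Big|\sum_id_i\Sigma_i\Big|,\qquad \Sigma_i=\frac{\tau\,\partial_i(p\chi)}{p}.
\end{equation}
The first term is at most $C\sum_i\E\,\omega_2(u_i)\le C\nu(\tau)$.

For the second term, $\chi$ vanishes unless $|y_i|\ge\tau$, and $\partial_i\chi$ vanishes unless $|y_i|\le2\tau$. Since the column sums of $\mf S$ are bounded,
\[
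\Sigma_i^2\le C\,\omega_2(u_i)\sum_j|S_{ji}|(1+J_j^2).
\]
By Assumption~\ref{a1}(i), the density $f_j$ multiplied by $1+J_j^2$ is at most a constant times the Cauchy density. The last sentence of Lemma~\ref{l1} therefore gives $\E\Sigma_i^2\le C\nu_i(\tau)$. Each $\Sigma_i$ is odd in $y_i$ and even in the other coordinates, so the $\Sigma_i$ are orthogonal. Hence the second term in \eqref{C.1} is at most $C\nu(\tau)^{1/2}$. As a total variation distance never exceeds one, the first claim follows.

By \eqref{A.1}, $\nu(c\,r_N)\le c^{s_*}$ for $c\le1$. For small $c$, the distance is thus at most $2\epsilon$. The two events $\{\Vert\tilde{\mf b}-\mf b_j\Vert<\tau/2\}$ are disjoint, so the two error probabilities sum to at least $1-2\epsilon$. \qed

\section{Proof of Theorem~\ref{t3}}\label{pt3}

By Section~\ref{ex}, Assumption~\ref{a2} holds in Case I. We use Lemmas~\ref{l1} and \ref{l2} with $\omega=\omega_1$ and $\tau=N^{-1/2}$, and write $\nu=\nu(\tau)$. Then $N^{1/2+c}\le\nu\le N^{1-c}$. As $N\Delta_N=\nu\ell$, this shows that $\sqrt N\Delta_N\to\infty$. Write $g(\cdot)=g_{1N}(\bs\theta_0;\cdot)$ and $\check{\mf Y}^*=\mf Y^*(\check{\mf b}_N)$.

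\emph{Step 1: the least squares error.} Put $\check{\mf d}=(\check{\mf b}_N-\mf b_0)/\tau$. By Assumption~\ref{a4}(i), $\Vert\check{\mf d}\Vert$ lies between two constant multiples of $N^{-1/2}\Vert\sum_i\mf x_iy_i\Vert$, which is $O_p(1)$.

For a lower bound, note that at least $cN$ values $x_{i1}$ of the first regressor have $|x_{i1}|\ge c$. By Lemma~\ref{l1}, the expected number of errors in $[-\epsilon,\epsilon]$ is at most $CN\epsilon^{s_*}$. With probability at least $1-C\epsilon^{s_*}$, there are thus $cN/2$ indices with $|x_{i1}y_i|\ge c\epsilon$. We use the following theorem of \citet{Erdos:1945}. If $m$ coefficients of a sum with independent fair signs have absolute value at least $\theta$, then the sum falls in any open interval of length $2\theta$ with probability at most $m^{-1/2}$. Conditioning on the absolute errors, we obtain
\[
\PP\Big(\Big|\sum_ix_{i1}y_i\Big|\le\epsilon^2\sqrt N\Big)\le C\left(\epsilon^{s_*}+\epsilon+N^{-1/2}\right).
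\]
We may therefore work on the event $1/K\le\Vert\check{\mf d}\Vert\le K$ for a fixed large $K$. The constants below may depend on $K$.

\emph{Step 2: a uniform law of large numbers.} Put $\eta=\ell^{-5/s_*}$. For $\Vert\mf d\Vert\le K$, define
\[
F_{i,\mf d}(u)=2\log\frac{\max(|u-\mf x_i'\mf d|,\eta)}{\max(|u|,\eta)},\qquad
Q_{i,\mf d}(u)=\Big(2-\frac{|u-\mf x_i'\mf d|}{\eta}\Big)_+ .
\]
We have $|F_{i,\mf d}|\le C(\log\ell)\,\omega_1$. Both functions satisfy the hypothesis of Lemma~\ref{l2} after division by $C/\eta$. Both are Lipschitz in $\mf d$ with constant $C\omega_1(u)/\eta$. Let $\Phi$ be $F$ or $Q$, and let the $\varpi_i$ be bounded non-stochastic weights. Then
\begin{equation}\label{D.1}
\sup_{\Vert\mf d\Vert\le K}\Big|\sum_{i\in\R}\varpi_i\big(\Phi_{i,\mf d}(u_i)-\E\Phi_{i,\mf d}(u_i)\big)\Big|=o_p(\nu\ell^{-5}).
\end{equation}
To see this, take a grid of mesh $\eta\ell^{-6}$. Its size is at most a power of $\ell$, and the variance at each grid point is at most $C\eta^{-2}\nu$. Since $\nu\ge\sqrt N$, Chebyshev's inequality covers the whole grid. Between grid points, the centered sum changes by $O_p(\nu\ell^{-6})$.

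\emph{Step 3: the perturbation of the log-squares.} By Lemma~\ref{l1}(3), $\E Q_{i,\mf d}(u_i)\le C\tau^{s_i}\eta^{s_*}$ for $i\in\R$. Apply \eqref{D.1} at $\mf d=\check{\mf d}$ and at $\mf d=\mf 0$. It shows that only $O_p(\nu\ell^{-5})$ indices in $\R$ have $|u_i-\mf x_i'\check{\mf d}|\le\eta$ or $|u_i|\le\eta$.

Put $\zeta_i=F_{i,\check{\mf d}}(u_i)1\{i\in\R\}$. For all other indices in $\R$, the floor is inactive and $y_i^*(\check{\mf b}_N)-y_i^*=\zeta_i$. Lemmas~\ref{l1} and \ref{l3} control the exceptional indices and those outside $\R$, and give
\[
\sum_i|y_i^*(\check{\mf b}_N)-y_i^*-\zeta_i|=O_p(\nu\ell^{-3}).
\]

The function $g$ has the form $g(\mf Y)=\mf Y'\mf H\mf Y+\mf h'\mf Y+\text{const}$. Here $\mf H=\mf S'(\mf P+\mf P')\mf S/2$ has bounded row and column sums, and $\mf h$ has bounded entries. The vectors $\check{\mf Y}^*$ and $\mf Y^*+\bs\zeta$ have entries bounded by $C\ell^2$ with probability tending to one. Hence
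\begin{equation}\label{D.2}
g(\check{\mf Y}^*)=g(\mf Y^*)+2\bs\zeta'\mf H\mf A\mf v+\bs\zeta'\mf H\bs\zeta+\mf h'\bs\zeta+O_p(\nu/\ell).
\end{equation}

\emph{Step 4: the leading term.} The matrix $\mf P$ has trace zero and annihilates the fixed effects and constants. So $g(\mf Y^*)$ is a centered quadratic form in i.i.d.\ variables, and it is $O_p(\sqrt N)$. Since $|\zeta_i|\le C(\log\ell)\,\omega_1(u_i)$, the third and fourth terms on the right of \eqref{D.2} are $O_p(\nu\log^2\ell)$.

For the second term, put $H_i=(\mf H\mf A)_{ii}$. By \eqref{2.4},
\[
v_i=s_i\Big(-\ell+\log u_i^2-\sum_{j\ne i}a_{ij}v_j\Big).
\]
Thus $(\mf H\mf A\mf v)_i+\ell s_iH_i$ is a linear combination of $\log u_i^2$ and $(v_j)_{j\ne i}$ whose coefficients have a bounded absolute sum. For $i\in\R$, its absolute value times $\omega_1(u_i)$ has expectation at most $C\tau^{s_i}$, by parts 2 and 3 of Lemma~\ref{l1}. Consequently,
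\[
g(\check{\mf Y}^*)=-2\ell\sum_{i\in\R}s_iH_i\zeta_i+o_p(\nu\ell).
\]

We use the Mellin integral $\int_0^\infty\log|1-x|\,x^{\mu-1}dx=(\pi/\mu)\cot(\pi\mu)$, valid for $-1<\mu<0$. For $0<s<1$ it gives
\[
\int2\log\Big|1-\frac{t}{u}\Big|\,|u|^{s-1}du=\frac{2\pi}{s}\cot\Big(\frac{\pi s}{2}\Big)|t|^s .
\]
The truncation at $\eta$ changes this integral by $O(\eta^{s})$. Lemma~\ref{l1}(3) and \eqref{D.1} now yield
\begin{equation}\label{D.3}
g(\check{\mf Y}^*)=-4\pi\ell\sum_{i\in\R}c_iH_i\cot\Big(\frac{\pi s_i}{2}\Big)\tau^{s_i}|\mf x_i'\check{\mf d}|^{s_i}+o_p(\nu\ell).
\end{equation}

\emph{Step 5: the terms do not cancel.} The cotangents in \eqref{D.3} lie in $[c,C]$. We have $\mf H\mf A=\mf S'(\mf P+\mf P')/2$. Outside period zero, each entry of $\mf P$ differs from that of $\mf I\otimes\mf M$ by $O(1/n+1/T)$. If observation $i$ belongs to region $r$ and to a period $t\ge1$, it follows that
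\[
H_i=-\frac{\rho_0}{2}\sum_jm_{jr}(m_{jr}+m_{rj})+o(1).
\]
The sum over $j$ lies between $\bar d^{-2}$ and $2\bar d$. Period zero contributes $\nu/(T+1)$ to $\nu$, and the indices outside $\R$ contribute $o(\nu)$. Finally, $|\mf x_i'\check{\mf d}|^{s_i}\ge c(\mf x_i'\check{\mf d})^2$. By Assumption~\ref{a4}(ii), the absolute value of the sum in \eqref{D.3} therefore lies between $c\nu$ and $C\nu$. This proves part 1.

By Lemma~\ref{l3}, $\Vert\check{\mf Y}^*\Vert^2\le2\Vert\mf Y^*\Vert^2+O_p(\nu\ell^4)=O_p(N)$. Hence $N^{-1}g_{1N}(\bs\theta;\check{\mf Y}^*)$ is Lipschitz on $\bs\Theta$ with an $O_p(1)$ constant. Part 2 follows from part 1. \qed

\section{Proof of Theorem~\ref{t4}}\label{pt4}

By Theorem~\ref{t1}, we may work on the event $\Vert\hat{\mf b}_N-\mf b_0\Vert\le\tau=Kr_N$ for a fixed large $K$. For every $y$,
\[
\omega_1(y/\tau)\le2\tau+2\sum_{j\ge0:\ 2^j\tau\le1}2^{-j}\omega_2\big(y/(2^j\tau)\big).
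\]
Since $r_N\ge N^{-1/s_*}$, the sum has at most $C\ell$ terms. Using \eqref{A.4}, \eqref{A.1} and $N\tau\le\nu(\tau)\le K$, we get $\E\sum_iX_i\omega_1(y_i/\tau)\le CK\ell$. Lemma~\ref{l3} now gives part 1.

Each component of $\mf g_N(\bs\theta;\mf Y)$, and each of its derivatives in $\bs\theta$, has the form $\mf Y'\mf H\mf Y+\mf h'\mf Y+\text{const}$. The matrices involved are products of weights, lag and centering matrices, and of at most one forward orthogonal deviation matrix. The last one has row sums at most $2$ and column sums at most $2+\log T$. Hence the row and column sums of $\mf H$ and the entries of $\mf h$ are $O(\ell)$, uniformly over $\bs\Theta$. By Lemma~\ref{l3}, replacing $\mf Y^*$ by $\mf Y^*(\hat{\mf b}_N)$ changes such a function by at most
\[
C\ell^3\sum_i|y_i^*(\hat{\mf b}_N)-y_i^*|=O_p(\ell^6).
\]
This proves part 2.

By part 2, the two normalized moment functions have the same uniform limit, and so do their Jacobians. Both estimators are therefore consistent. Let $\mf G$ be the limiting Jacobian at $\bs\theta_0$, and let $\bs\Xi$ be the limit of the weighting matrices. The usual expansion of the first-order condition \citep[Section 3]{NM:1994}, together with part 2, shows that each estimator equals
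\[
\bs\theta_0-(\mf G'\bs\Xi\mf G)^{-1}\mf G'\bs\Xi\,N^{-1}\mf g_N(\bs\theta_0;\mf Y^*)+o_p(N^{-1/2}).
\]
This proves part 3. \qed

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1949)]{AR:1949}
Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20:46--63.

\bibitem[Baraud et~al.(2017)]{BBS:2017}
Baraud, Y., Birg\'e, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207:425--517.

\bibitem[Butler(1969)]{Butler:1969}
Butler, C.~C. (1969). A test for symmetry using the sample distribution function. \emph{Annals of Mathematical Statistics}, 40:2209--2210.

\bibitem[Compton and Schramm(2026)]{CS:2026}
Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

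\bibitem[Compton and Valiant(2025)]{CV:2025}
Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

\bibitem[Coudin and Dufour(2009)]{CD:2009}
Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics Journal}, 12:S19--S49.

\bibitem[Do\u{g}an et~al.(2024)]{Dogan:2024}
Do\u{g}an, O., Mattera, R., Otto, P., and Ta\c{s}p{\i}nar, S. (2024). A dynamic spatiotemporal and network ARCH model with common factors. arXiv:2410.16526.

\bibitem[D\"umbgen and Johns(2004)]{DJ:2004}
D\"umbgen, L. and Johns, R.~B. (2004). Confidence bands for isotonic median curves using sign tests. \emph{Journal of Computational and Graphical Statistics}, 13:519--533.

\bibitem[Engle(1982)]{Engle:1982}
Engle, R.~F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica}, 50:987--1007.

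\bibitem[Erd\H{o}s(1945)]{Erdos:1945}
Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society}, 51:898--902.

\bibitem[Francq et~al.(2013)]{FWZ:2013}
Francq, C., Wintenberger, O., and Zako\"{\i}an, J.-M. (2013). GARCH models without positivity constraints: Exponential or log GARCH? \emph{Journal of Econometrics}, 177:34--46.

\bibitem[Francq and Zako\"{\i}an(2004)]{FZ:2004}
Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10:605--637.

\bibitem[Geweke(1986)]{Geweke:1986}
Geweke, J. (1986). Modelling the persistence of conditional variances: A comment. \emph{Econometric Reviews}, 5:57--61.

\bibitem[Ibragimov and Has'minskii(1981)]{IH:1981}
Ibragimov, I.~A. and Has'minskii, R.~Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

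\bibitem[Lee and Yu(2014)]{Lee:2014}
Lee, L.-f. and Yu, J. (2014). Efficient GMM estimation of spatial dynamic panel data models with fixed effects. \emph{Journal of Econometrics}, 180:174--197.

\bibitem[Newey and McFadden(1994)]{NM:1994}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier, Amsterdam.

\bibitem[Nyabuto and Otto(2026)]{Nyabuto:2026}
Nyabuto, E. and Otto, P. (2026). Learning volatility dependence networks in UK equity markets using penalised spatiotemporal ARCH models. arXiv:2608.25588.

\bibitem[Otto et~al.(2022)]{ODT:2022}
Otto, P., Do\u{g}an, O., and Ta\c{s}p{\i}nar, S. (2022). Dynamic spatiotemporal ARCH models. arXiv:2202.13856.

\bibitem[Otto et~al.(2023)]{Review:2023}
Otto, P., Do\u{g}an, O., Ta\c{s}p{\i}nar, S., Schmid, W., and Bera, A.~K. (2023). Spatial and spatiotemporal volatility models: A review. arXiv:2308.13061.

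\bibitem[Otto et~al.(2018)]{Otto:2018}
Otto, P., Schmid, W., and Garthoff, R. (2018). Generalised spatial and spatiotemporal autoregressive conditional heteroscedasticity. \emph{Spatial Statistics}, 26:125--145.

\bibitem[Sato and Matsuda(2017)]{Sato:2017}
Sato, T. and Matsuda, Y. (2017). Spatial autoregressive conditional heteroskedasticity models. \emph{Journal of the Japan Statistical Society}, 47:221--236.

\bibitem[Smith(1994)]{Smith:1994}
Smith, R.~L. (1994). Nonregular regression. \emph{Biometrika}, 81:173--183.

\bibitem[Steele(1986)]{Steele:1986}
Steele, J.~M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics}, 14:753--758.

\end{thebibliography}

\end{document}
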